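# Learning Asynchronous PDFA from Anonymous Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the time needed to learn an asynchronous PDFA grows with the traffic $\rho$ when concurrent sessions are merged into one log without identifiers. If every symbol can form a session by itself, the time is $\Theta(\rho^{k-2})$, where $k$ is the lowest order of correlation that separates the candidate automata. It is bounded for Markov models, at most linear for every PDFA with almost any rates, and $\rho^{\Theta(n)}$ for the worst automata with $n$ states.

## 1 Motivation

PDFA are PAC learnable w.r.t. the Kullback–Leibler (KL) divergence once the complexity may depend on the distinguishability $\mu$ and the expected string length $L$ [17,5]. Balle, Castro and Gavaldà [1] carried this over to *asynchronous PDFA* (AsPDFA), whose transitions take exponentially distributed times. Their application was web navigation, and their sample is a collection of separate sessions. But runs that take time also overlap, and a server that keeps no identifiers records a single stream of clicks. How long must one watch this stream to learn the automaton, as a function of the rate $\rho$ at which sessions begin? Each additional visitor supplies data, and also hides the others.

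Interleavings of a fixed number of Markov sources are studied in [3,18], and an EM method for unlabelled logs is given in [7]. Closer to our setting is inference for infinite-server queues, which goes back to Brown [4]. Gupta et al. [9] estimate a network consistently from covariances when the population of each node is observed. For a single queue, Goldenshluger [8] obtains a risk that stays bounded as the traffic grows. He proves a lower bound only for a Gaussian surrogate, since the likelihood of the queue is unavailable. Kresin et al. [14] use third-order spectra to study the time orientation of Poisson cluster processes. The principle that matching moments make noisy models hard to tell apart is known for Gaussian mixtures [2,12] and for real-valued compound Poisson increments [6]. In those works the observations are independent and finite-dimensional.

Here we treat the log itself, a single dependent trajectory in which the states are hidden and the noise consists of the other sessions. We bound the total variation distance between two logs and compute its exact limit at the critical observation time. From the bound we derive the optimal exponent of $\rho$ for learning a class of AsPDFA, and we then estimate that exponent from the structure of the automata. To our knowledge, neither the question nor such matching bounds have appeared before. Full proofs are in the Appendix.

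## 2 Results

We use the notation of [1]. In state $q$, an AsPDFA $A=\langle Q,\Sigma,\tau,\gamma,\xi,q_0,\Lambda\rangle$ picks $a\in\Sigma\cup\{\xi\}$ with probability $\gamma(q,a)$. It stops if $a=\xi$. Otherwise it emits $a$ after a delay with law $\mathrm{Exp}(\lambda_{q,a})$ and moves to $\tau(q,a)$. We take $\tau$ and the rates to be defined everywhere, allow $\gamma$ to vanish, and assume that the expected length from every state is finite.

A *session* is the emitted string together with the gaps between consecutive symbols. Durations before the first symbol and after the last leave no trace, so they are not part of it. The quantities $\mathsf{KL}(A\|B)$ and $\mathsf{TV}(A,B)$ refer to the laws of sessions, and $A,B$ are *equivalent* if these laws coincide. The *bounce probability* $\eta(A)$ is the least probability of a one-letter string.

A *click* is a point of $\mathbb X=\Sigma\times\mathbb R$, a space we equip with counting times Lebesgue measure. Independent sessions begin at the points of a Poisson process on $\mathbb R$ of known rate $\rho$. The *log* is the set of all their clicks with times in $[0,T]$, and $P_A$ is its law.

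Translating the nonempty sessions according to Lebesgue measure gives a measure $\nu_A$ on finite sets $c\subset\mathbb X$. The *$j$-th correlation* of $A$ is the symmetric function $m_j^A$ defined by

$$\int\sum_{x_1,\dots,x_j\in c\ \text{distinct}}f(x_1,\dots,x_j)\,\nu_A(dc)=\int_{\mathbb X^j}f\,m_j^A .$$

The *order* of a pair $A,B$ is the least $j$ for which $\Delta_j=m_j^B-m_j^A$ is nonzero. It is finite exactly when $A$ and $B$ are inequivalent (Lemma 1).

Correlations are invariant under time translation. For such functions, $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ denote the $L^2$ inner product and norm with the time of $x_1$ fixed at $0$. Define

$$(C\phi)(x)=m_1^A(x)\phi(x)+\int m_2^A(x,y)\phi(y)\,dy ,$$

and let $C^{\otimes k}$ apply $C$ in each of $k$ arguments. Our first theorem does for logs what the divergence formula of [1] does for sessions.

**Theorem 1.** *Let $A,B$ have finite order $k$ and bounce probabilities at least $\eta>0$.*

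*(a) For all $\rho$ and $T$,*

$$4\,\mathsf{TV}(P_A,P_B)^2\le T\sum_{j\ge k}\frac{\rho^{2-j}}{\eta^j\,j!}\,\|\Delta_j\|_*^2 . \tag{1}$$

*The right-hand side is $O(T\rho^{2-k})$ as $\rho\to\infty$.*

*(b) If $k\ge3$, $\rho\to\infty$ and $T\rho^{2-k}\to\kappa\in(0,\infty)$, then*

$$\mathsf{TV}(P_A,P_B)\to 2\Phi\!\left(\frac{\sigma\sqrt\kappa}{2}\right)-1,\qquad \sigma^2=\frac1{k!}\left\langle\Delta_k,(C^{\otimes k})^{-1}\Delta_k\right\rangle_*>0, \tag{2}$$

*where $\Phi$ is the standard normal distribution function.*

The likelihood of a log is a sum over all ways of grouping its clicks into sessions, and the proof avoids it. One-click sessions form a Poisson process inside the log. We interpolate between the two models and show that this process smooths the derivative of the interpolation.

Next we turn to learning. A class of AsPDFA over $\Sigma$ is *compact* if it involves finitely many triples $(Q,\tau,q_0)$, each with a compact set of parameters $(\gamma,\Lambda)$. An example is the class with at most $n$ states, expected length at most $L$ from every state, and rates in $[\lambda_{\min},\lambda_{\max}]$. No distinguishability is required. The learner estimates finitely many joint cumulants of click counts, selects an automaton that fits them, and smooths it.

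**Theorem 2.** *Let $k\ge2$, and let $\mathcal C$ be a compact class whose inequivalent pairs have order at most $k$. For all $\epsilon,\delta>0$ there are a constant $T_0$ and a learner with the following property. Given a log of $A\in\mathcal C$ with $\rho\ge1$ and*

$$T\ge T_0\,\rho^{k-2},$$

*it outputs, with probability at least $1-\delta$, an AsPDFA $\hat A$ with $\mathsf{KL}(A\|\hat A)<\epsilon$.*

*Conversely, suppose $\mathcal C$ contains a pair $A,B$ of order $k$ with positive bounce probabilities. If $\epsilon\le\mathsf{TV}(A,B)^2/2$ and $\delta\le1/3$, every learner needs $T=\Omega(\rho^{k-2})$ as $\rho\to\infty$.*

It remains to find out how large the order can be. Call $A$ *Markov* if $\tau(q,a)$ depends only on $a$, as in a visible-state model of navigation. Let $E$ be the set of transitions $(q,a)\in Q\times\Sigma$ that are used with positive probability after the first click. The Laplace transform of $t\mapsto\sum_{a,b}m_2^A((a,0),(b,t))$ is a rational function with at most $|E|$ poles, counted with multiplicity. Call $A$ *regular* if it has exactly $|E|$.

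**Theorem 3.** *Let $A$ and $B$ be inequivalent.*

*(a) If both are Markov, their order is at most $2$, and $2$ is attained.*

*(b) If both are regular, their order is at most $3$, and $3$ is attained. Every PDFA becomes regular under all rate vectors outside a proper algebraic set.*

*(c) If both have at most $n$ states, their order is at most $2n$. For each $n\ge3$ there is such a pair, over $2n-2$ letters, of order at least $n-1$.*

*All the examples have positive bounce probabilities.*

Thus the worst-case time for compact classes of $n$-state automata lies between $\Omega(\rho^{n-3})$ and $O(\rho^{2n-2})$. For typical rates the exponent does not grow with $n$.

**Corollary 1.** *Given only $\Sigma$, $\epsilon$, $\delta$ and $\rho\ge1$, a single learner achieves the following. For every PDFA and almost every choice of rates, it learns the resulting AsPDFA $A$ whenever $T\ge T_A\,\rho$, where $T_A$ does not depend on $\rho$. For small $\epsilon$ and $\delta$, this cannot be improved to $o(\rho)$.*

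Finally, the difficulty already appears at constant traffic, for targets that [1] learns from polynomially many separate sessions.

**Theorem 4.** *For every even $n\ge10$ there are two $n$-state AsPDFA over three letters, with unit rates, strings of length at most $n/2$ and $\mu\ge2/n^2$, with the following property. For every $\rho$, a learner that succeeds on both with $\epsilon=1/162$ and $\delta=1/3$ needs*

$$T\ge\tfrac19\,(\rho/2)^{n/2-2}.$$

## 3 Discussion

A log holds about $\rho T$ sessions, so anonymity raises the sample size from a quantity independent of $\rho$ to $\Theta(\rho^{k-1})$. For Markov models the extra data exactly pays for the extra confusion, as the results of [8,9] would suggest. Once $k\ge3$, a busier site takes longer to learn.

The authors of [1] suggest that durations might help with targets whose underlying PDFA are hard. In logs this happens in a strong form. The automata of Theorem 4 need time $\Omega(\rho^{n/2-2})$, yet an arbitrarily small random perturbation of their rates brings this down to $O(\rho)$. The constant depends on the perturbation.

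The results have three limitations. The constant $T_0$ comes from compactness, and we claim no polynomial bound on it or on the cost of constructing the learner. The lower bounds assume a positive bounce probability, although the upper bounds do not. And the largest order for $n$ states is determined only up to a factor of about two.

## Appendix: Proofs

### A.1 Correlations

Let $Q'$ be the set of states reached with positive probability by a nonempty string. Write $\Lambda=\mathrm{diag}(\lambda_e)_{e\in E}$, and define the following, with all other entries zero:

- the $Q'\times E$ matrix $\Gamma$, with $\Gamma[q,e]=\gamma(e)$ if $e$ leaves $q$;
- the $E\times Q'$ matrix $R_a$, with $R_a[e,q]=\lambda_e$ if $e$ has label $a$ and enters $q$;
- the row vector $w_a$, where $w_a[q]$ is the expected number of $a$-clicks in a session that lead to $q$.

Put $D_a=R_a\Gamma$, $G=\sum_aD_a-\Lambda$ and $K_a(s)=\Gamma e^{Gs}R_a$. Also put $u_a=w_a\Gamma$, $v_a=R_a\mathbf 1$, $u=\sum_au_a$ and $v=\sum_av_a=\Lambda\mathbf 1$.

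The transition in progress is a transient Markov chain with generator $G$. Hence, for clicks $(a_i,t_i)$ with gaps $s_i=t_i-t_{i-1}>0$,

$$m_j=w_{a_1}K_{a_2}(s_2)\cdots K_{a_j}(s_j)\mathbf 1=u_{a_1}e^{Gs_2}D_{a_2}\cdots D_{a_{j-1}}e^{Gs_j}v_{a_j}, \tag{3}$$

where the second form requires $j\ge2$. The formula also holds with $Q$ and $Q\times\Sigma$ in place of $Q'$ and $E$, which shows that $m_j$ is continuous in the parameters. By transience there are $K,\alpha>0$ such that, for all $j$,

$$0\le m_j\le K^je^{-\alpha(t_j-t_1)} . \tag{4}$$

**Lemma 1.** *Two AsPDFA are equivalent if and only if all their correlations agree.*

*Proof.* Only the "if" part needs an argument. The vector $\iota_a=u_a-u\Lambda^{-1}D_a$ is the contribution of the first click to $u_a$. The vector $o_a=v_a-D_a\Lambda^{-1}v$ gives the rate of emitting $a$ and then stopping. So a session with $j\ge2$ clicks has density

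$$\iota_{a_1}e^{-\Lambda s_2}D_{a_2}\cdots D_{a_{j-1}}e^{-\Lambda s_j}o_{a_j}.$$

Fix the gaps. By interpolation at the rates of both automata, $\Lambda^{-1}$ and the $e^{-\Lambda s_i}$ are polynomials in $\Lambda=\sum_aD_a-G$, with the same coefficients for both. The density is therefore the same linear combination of numbers $u_aXv_b$, where $X$ is a product of copies of $G$ and the matrices $D_{a'}$. These numbers are derivatives of (3) at zero gaps, so they agree. The probabilities of one-click sessions then follow from $m_1$, and that of the empty session by complementation. ∎

### A.2 Proof of Theorem 1(a)

We use three standard facts [15, Ch. 12 and 18]. Let $\mathcal N$ be a Poisson process with finite intensity measure $\omega$, and let $I_r$ be its multiple Wiener–Itô integrals, defined pathwise. Write $\nabla_yF=F(\mathcal N+\delta_y)-F(\mathcal N)$.

- **(P1)** Integrals of different orders are orthogonal, and $\mathbb E I_r(g)^2\le r!\int g^2d\omega^r$, with equality for symmetric $g$.
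- **(P2)** For square-integrable $F$ and $g$, $\ \mathbb E[F I_r(g)]=\int g\,\mathbb E[\nabla_{y_1}\cdots\nabla_{y_r}F]\,d\omega^r$.
- **(P3)** For integrable $g$, $\ \sum_{r\ge0}I_r(g^{\otimes r})/r!=e^{-\int g\,d\omega}\prod_{y\in\mathcal N}(1+g(y))$.

Let $\mathbb X_T=\Sigma\times[0,T]$. Unmarked norms and inner products are those of $L^2(\mathbb X_T^j)$. Finite signed measures on finite multisets of $\mathbb X_T$ form a commutative Banach algebra, with the convolution $*$ induced by union and the variation norm $\|\cdot\|_1$.

For $f:\mathbb X_T\to[-1,0]$ let $F_f(c)=\prod_{x\in c}(1+f(x))$. Say that $\chi$ has *coefficients* $\chi_j$, symmetric functions in $L^2$, if for all such $f$

$$\int F_f\,d\chi=\sum_{j\ge1}\langle\chi_j,f^{\otimes j}\rangle/j! .$$

Let $\Pi$ be the law of the Poisson process on $\mathbb X_T$ with intensity $\eta\rho$.

**Lemma 2.** *If $\chi$ has coefficients $\chi_j$, then $\|\chi*\Pi\|_1^2\le\sum_j\|\chi_j\|^2/(j!\,(\eta\rho)^j)$.*

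*Proof.* Assume the sum is finite. By (P1) it equals $\mathbb E_\Pi S^2$, where $S=\sum_jI_j(\chi_j)/(j!\,(\eta\rho)^j)$. Since $\nabla_yF_f=f(y)F_f$, (P2) gives

$$\mathbb E_\Pi[SF_f]=\mathbb E_\Pi[F_f]\int F_f\,d\chi=\int F_f\,d(\chi*\Pi).$$

Laplace functionals determine finite signed measures. Hence $\chi*\Pi$ has density $S$ with respect to $\Pi$, and Cauchy–Schwarz finishes the proof. ∎

Restrict sessions to $\mathbb X_T$ and discard those that become empty. This turns $\nu_A,\nu_B$ into finite measures $\nu_0,\nu_1$ whose correlations are the restrictions of $m_j^A,m_j^B$. For $\theta\in[0,1]$ put $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$. By (4), $\int z^{|c|}d\nu_\theta<\infty$ for every $z>0$, which justifies the expansions below. The compound Poisson laws

$$P_\theta=\exp_*\Big(\rho\int(\delta_c-\delta_\emptyset)\,\nu_\theta(dc)\Big)$$

run from $P_0=P_A$ to $P_1=P_B$. Their derivative in $\theta$ is

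$$\dot P_\theta=\rho\,\chi*P_\theta,\qquad \chi=\int(\delta_c-\delta_\emptyset)\,(\nu_1-\nu_0)(dc).$$

The coefficient $\chi_j$ is the restriction of $\Delta_j$, so $\|\chi_j\|^2\le T\|\Delta_j\|_*^2$.

On singletons, $\nu_\theta$ has density at least $\eta$. So $P_\theta$ is the convolution of $\Pi$ with a probability measure, and

$$\|\chi'*P_\theta\|_1\le\|\chi'*\Pi\|_1\quad\text{for every }\chi'. \tag{5}$$

Therefore $2\,\mathsf{TV}(P_A,P_B)\le\rho\|\chi*\Pi\|_1$, and Lemma 2 gives (1). By (4), $\|\Delta_j\|_*^2/j!$ grows at most exponentially in $j$, which gives the last claim. ∎

### A.3 Proof of Theorem 1(b)

Write $c(\phi)=\sum_{x\in c}\phi(x)$. Since $k\ge3$, the two automata have the same operator $C$, and

$$\int\phi\,C\phi=\int c(\phi)^2d\nu_A\ge\eta\int\phi^2 .$$

So the Fourier symbol of $C$ is a bounded continuous Hermitian matrix function that is at least $\eta I$. After a Fourier transform in $t_2,\dots,t_k$, the operator $C^{\otimes k}$ acts on translation-invariant functions as a tensor product of $k$ values of this symbol. Thus it is bounded, positive and invertible for $\|\cdot\|_*$, and $0<\sigma^2<\infty$.

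Put $V=\kappa\sigma^2$. We shall construct a function $Z$ of the log such that, uniformly in $\theta$,

$$\mathbb E_\theta Z^2=O(1),\qquad\|\dot P_\theta-(Z-\theta V)P_\theta\|_1\to0 . \tag{6}$$

Fix $\varepsilon\in(0,1)$. By truncation, choose a bounded, symmetric, translation-invariant $h$ with $\|h-(C^{\otimes k})^{-1}\Delta_k\|_*\le\varepsilon$ that vanishes unless its arguments lie within some time $\ell$ of one another. Let $h_T$ be its restriction to $\mathbb X_T^k$.

For a partition $\pi$ of $\{1,\dots,k\}$ into $r$ blocks, let $g_\pi(c_1,\dots,c_r)=\sum h(x_1,\dots,x_k)$, where $x_i$ ranges over $c_l$ if $i$ is in the $l$-th block. Write $g$ for $g_\pi$ when all blocks are singletons. From now on, $I_r$ refers to the Poisson process of sessions with intensity $\rho\nu_\theta$, whose union is the log $X$. Set

$$S_\theta=\rho^{1-k}I_k(g)/k! .$$

*Step 1: $S_\theta$ approximately represents the derivative.* By (P2), $\mathbb E_\theta[F(X)S_\theta]=\rho\int F\,d(\tilde\chi*P_\theta)$ for bounded $F$, where

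$$\tilde\chi=\frac1{k!}\int g(c_1,\dots,c_k)\,(\delta_{c_1}-\delta_\emptyset)*\cdots*(\delta_{c_k}-\delta_\emptyset)\,d\nu_\theta^k .$$

We compute its coefficients. With $m_i$ the correlations of $\nu_\theta$, define $J_i:L^2(\mathbb X_T)\to L^2(\mathbb X_T^i)$ by

$$(J_i\phi)(x)=m_i(x)\sum_{l\le i}\phi(x_l)+\int_{\mathbb X_T} m_{i+1}(y,x)\phi(y)\,dy .$$

Then $\int c(\phi)(F_f(c)-1)\,d\nu_\theta=\sum_{i\ge1}\langle J_i\phi,f^{\otimes i}\rangle/i!$. Applying this in each argument of $h$ gives

$$\tilde\chi_j=\frac1{k!}\sum_{\substack{i_1+\dots+i_k=j\\ i_1,\dots,i_k\ge1}}\frac{j!}{i_1!\cdots i_k!}\,\mathrm{Sym}\,(J_{i_1}\otimes\cdots\otimes J_{i_k})h_T ,$$

where Sym denotes symmetrization. In particular, $\tilde\chi_j=0$ for $j<k$, and $\tilde\chi_k=J_1^{\otimes k}h_T$.

By (4), there is a constant $K_1$ such that the integral of $m_i$ over one argument (for $i\ge2$) is at most $K_1^i$, and its integral over all arguments but one is at most $i!K_1^i$. Schur's test then gives $\|J_i\|\le\sqrt{i!}\,K_2^i$ for a constant $K_2$. Hence

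$$\|\tilde\chi_j\|^2\le j!\,(kK_2)^{2j}\,T\|h\|_*^2 .$$

The operator $J_1$ is $C$ compressed to $\mathbb X_T$. We claim that $\|J_1^{\otimes k}h_T-(C^{\otimes k}h)_T\|^2=o(T)$. If $m_2$ is cut off at a finite range, the two functions are bounded and differ only when all arguments are within a bounded distance of one end of $[0,T]$. Moreover, a sufficiently distant cut-off changes each function by an arbitrarily small multiple of $\sqrt T$ in norm. As $T\to\infty$, the claim follows. Thus

$$\|\chi_k-\tilde\chi_k\|^2\le(O(\varepsilon^2)+o(1))\,T .$$

Now apply (5) and Lemma 2 to $\rho(\chi-\tilde\chi)$. The terms with $j>k$ sum to $O(T\rho^{1-k})=o(1)$. So, uniformly in $\theta$ and in $|F|\le1$,

$$\Big|\int F\,d\dot P_\theta-\mathbb E_\theta[F(X)S_\theta]\Big|\le O(\varepsilon)+o(1). \tag{7}$$

Also, by (P1), $\mathbb E_\theta S_\theta^2=\rho^{2-k}\langle h_T,J_1^{\otimes k}h_T\rangle/k!$, which is bounded independently of $\varepsilon$.

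*Step 2: $S_\theta$ is nearly a function of the log.* For bounded $\phi$, apply (P3) to $c\mapsto e^{s\,c(\phi)}-1$. The right-hand side is

$$\exp\Big(sX(\phi)-\rho\sum_{i\ge1}\frac{s^i}{i!}\int c(\phi)^i\,d\nu_\theta\Big).$$

The integrals with $i<k$ do not depend on $\theta$. The one with $i=k$ equals its value at $\theta=0$ plus $\theta\langle\chi_k,\phi^{\otimes k}\rangle$. Differentiating $k$ times at $s=0$ yields

$$\sum_\pi I_{|\pi|}(g_\pi)=Y(X)-\theta\rho\,\langle\chi_k,h_T\rangle \tag{8}$$

with $\phi^{\otimes k}$ in the role of $h_T$. Here $Y(X)$ is the integral of $h_T$ against a finite symmetric signed measure that depends on $X$ but not on $\theta$. For each outcome, both sides of (8) are integrals of $h_T$ against finite symmetric signed measures. Such measures are determined by tensor powers, so (8) holds for our $h_T$ as well.

Suppose $\pi$ has $r<k$ blocks. Then $|g_\pi|\le\|h\|_\infty\prod_l|c_l|^k$, and $g_\pi$ vanishes unless every $c_l$ comes within time $\ell$ of a click of $c_1$. A session with $p$ clicks meets an interval of length $d$ for a set of translations of measure at most $pd$. Since session lengths have all moments, it follows that $\int g_\pi^2\,d\nu_\theta^r=O(T)$. By (P1), $\rho^{1-k}I_r(g_\pi)$ has second moment $O(1/\rho)$.

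Furthermore,

$$\rho^{2-k}\langle\chi_k,h_T\rangle/k!\ \to\ \kappa\langle\Delta_k,h\rangle_*/k!=V+O(\varepsilon).$$

So with $Z=\rho^{1-k}Y(X)/k!$, the $L^2$ distance between $S_\theta$ and $Z-\theta V$ is $O(\varepsilon)+o(1)$. Combining this with (7), and letting $\varepsilon\to0$ slowly enough as $\rho\to\infty$, we obtain (6).

*Step 3: integration.* Fix $R$. On $\{|Z|\le R\}$, the measure $e^{-\theta Z+\theta^2V/2}P_\theta$ has derivative of norm $o(1)$, by (6). On this event, therefore,

$$P_\theta=e^{\theta Z-\theta^2V/2}P_0+o(1)$$

in variation norm. Its complement has $P_\theta$-probability $O(R^{-2})$.

The laws of $Z$ under $P_0$ are tight. Letting $R\to\infty$ shows that every subsequential limit $Z_\infty$ satisfies $\mathbb Ee^{\theta Z_\infty}=e^{\theta^2V/2}$ for $\theta\in[0,1]$. Hence $Z_\infty\sim N(0,V)$, and

$$\mathsf{TV}(P_0,P_1)\to\tfrac12\,\mathbb E\,|e^{Z_\infty-V/2}-1|=2\Phi(\sqrt V/2)-1 .\qquad∎$$

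### A.4 Proof of Theorem 2

Expected lengths are continuous in $\gamma$, so they are bounded on $\mathcal C$ by some $L$. By repeated use of Markov's inequality, session lengths have uniformly geometric tails.

*Estimation.* A *probe* consists of $j\le k$ sets $O_i=\{a_i\}\times(\text{interval})$, with disjoint intervals contained in some $[0,\ell]$. Its value

$$\psi(A)=\int_{O_1\times\dots\times O_j}m_j^A$$

is continuous in $A$. Let $Y_i(t)$ count the clicks of the log in $O_i+t$. Any counts $X(\phi_1),\dots,X(\phi_r)$ have joint cumulant $\rho\int\prod_ic(\phi_i)\,d\nu_A$. In particular, the joint cumulant of $Y_1(t),\dots,Y_j(t)$ is $\rho\,\psi(A)$. Define $\rho\hat\psi$ to be the joint cumulant of the empirical distribution of these vectors over $t=0,\dots,N-1$, where $N=\lfloor T-\ell\rfloor$.

Put $\tilde Y_i(t)=(Y_i(t)-\mathbb EY_i(t))/\sqrt\rho$, and let $p$ be the length of a random session. Since $\rho\ge1$, every joint cumulant of $r\ge2$ such variables is at most $\ell\,\mathbb Ep^{r+1}$. If it involves variables at both times $t$ and $t'$, its sum over $t'$ is at most $\ell(\ell+1)\mathbb Ep^{r+2}$, because a session meets at most $(\ell+1)p$ of the windows $[t',t'+\ell]$.

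By the moment–cumulant formula, each product $\prod_{i\in I}\tilde Y_i(t)$ has bounded mean, and its covariances across times have a bounded sum. Its empirical mean therefore has variance $O(1/N)$. A cumulant is a fixed polynomial in these moments. So Chebyshev's inequality gives, with any prescribed confidence and uniformly over $\mathcal C$,

$$|\hat\psi-\psi(A)|=O\big(\sqrt{\rho^{j-2}/N}\big). \tag{9}$$

*Selection.* Let $B_\beta$ be $B$ with $\gamma$ replaced by $(1-\beta)\gamma+\beta/(|\Sigma|+1)$. Choose $\beta>0$ with $(L+1)\ln\frac1{1-\beta}<\epsilon$. By the chain rule, as in [1, Theorem 1],

$$\mathsf{KL}(A\|\hat A)=\sum_{q,\hat q}\Big[W(q,\hat q)\sum_{a\in\Sigma\cup\{\xi\}}\gamma(q,a)\ln\frac{\gamma(q,a)}{\hat\gamma(\hat q,a)}+W'(q,\hat q)\sum_{a\in\Sigma}\gamma(q,a)\,\mathsf{KL}(\lambda_{q,a}\|\hat\lambda_{\hat q,a})\Big].$$

Here $W$ counts the expected visits to a pair of states under $A$, and $W'$ omits the initial visit. It follows that $\mathsf{KL}(A\|B_\beta)$ is continuous on $\mathcal C^2$. For equivalent $A,B$ it equals $\mathsf{KL}(B\|B_\beta)$, which is less than $\epsilon$.

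Hence $\mathcal K=\{(A,B)\in\mathcal C^2:\mathsf{KL}(A\|B_\beta)\ge\epsilon\}$ is a compact set of inequivalent pairs. Each pair has order at most $k$, so it is separated by some probe. By compactness there are a finite vector of probes $\Psi$ and a number $\zeta>0$ with $\|\Psi(A)-\Psi(B)\|_\infty\ge4\zeta$ on $\mathcal K$.

Fix a finite subset of $\mathcal C$ whose image is $\zeta$-dense in $\Psi(\mathcal C)$. The learner picks the member $B$ for which $\Psi(B)$ is nearest to the estimate $\hat\Psi$, and outputs $B_\beta$. For large $T_0$, (9) gives $\|\hat\Psi-\Psi(A)\|_\infty\le\zeta$ with probability at least $1-\delta$. In that case $\|\Psi(A)-\Psi(B)\|_\infty\le3\zeta$, so $(A,B)\notin\mathcal K$.

*Converse.* By Pinsker's inequality, a successful hypothesis is at total variation distance less than $\mathsf{TV}(A,B)/2$ from its target. No hypothesis is then successful for both $A$ and $B$. So learning requires

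$$\mathsf{TV}(P_A,P_B)\ge1/3, \tag{10}$$

and Theorem 1(a) applies. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

**(a)** In a Markov automaton each click determines the state. For clicks in increasing time order, (3) becomes

$$m_j=m_1(x_1)\prod_{i<j}\frac{m_2(x_i,x_{i+1})}{m_1(x_i)},$$

and $m_j=0$ if some $m_1(x_i)=0$. So $m_1$ and $m_2$ determine all correlations. Order $2$ is attained by two automata with one state, one letter, stopping probability $1/2$ and different rates.

**(b)** We first prove that regularity is generic, assuming $E\ne\emptyset$. The vector $u$ and the matrix $H=-\Lambda^{-1}G$ do not depend on the rates. All entries of $u$ are positive, and $H^{-1}\ge I$ entrywise. For $x\in\mathbb C^E$ define

$$d(x)=\det(\mathrm{diag}(x)+H),\qquad p(x)=u\,\mathrm{adj}(\mathrm{diag}(x)+H)\,\mathbf 1 .$$

With $y_e=1/\lambda_e$, the transform in the definition of regularity is

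$$u(sI-G)^{-1}v=p(sy)/d(sy),$$

and $d(sy)$ has degree $|E|$ in $s$.

Both $p$ and $d$ have degree at most one in each variable. A common factor involving $x_e$ would therefore make $p/d$ independent of $x_e$. But

$$\partial_{x_e}(p/d)(0)=-(uH^{-1})_e\,(H^{-1}\mathbf 1)_e<0 .$$

So $p$ and $d$ are coprime, and their common zero set has codimension at least two. It omits the origin, because $d(0)\ne0$. The vectors $y$ whose complex line meets it therefore lie in a proper algebraic set. For all other $y$ there is no cancellation, and the automaton is regular.

For the bound on the order we use triples to recover operators, as spectral methods do [10]. If $A$ is regular, $(u,G,v)$ is a minimal realization of its transform. In a minimal realization the families $\{uG^i\}$ and $\{G^iv\}$ span the whole space, and any two minimal realizations of one function are similar [11].

Suppose that regular $A$ and $B$ share $m_1,m_2,m_3$. After a change of basis they share $(u,G,v)$. The numbers $u_aG^iv$, $uG^iv_a$ and $uG^iD_aG^lv$ are determined by $m_2$ and $m_3$. By the spanning property, the automata also share $u_a$, $v_a$ and $D_a$. By (3) and Lemma 1 they are equivalent.

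For attainment, take the PDFA that generates $a$ and $aaa$ with probability $1/2$ each, with rates $\lambda_1\ne\lambda_2$ on the two gaps. Its transform is $(z_1+z_2+z_1z_2)/2$, where $z_i=\lambda_i/(s+\lambda_i)$. It is regular unless one rate is twice the other. Exchanging the rates reverses the sessions in time. This preserves $m_1$ and $m_2$ and changes $m_3$.

**(c)** The upper bound adapts the classical dimension argument [16]. Let $U_0=0$, and let $U_j$ be spanned by the vectors

$$\big(w^A_{a_1}K^A_{a_2}(s_2)\cdots K^A_{a_i}(s_i),\ -w^B_{a_1}K^B_{a_2}(s_2)\cdots K^B_{a_i}(s_i)\big),\qquad 1\le i\le j .$$

These spaces have dimension at most $2n$. If two consecutive ones coincide, so do all later ones. For a pair of order $k$, the space $U_{k-1}$ is orthogonal to $\mathbf 1$ and $U_k$ is not. So the first $k$ inclusions are strict, and $k\le2n$.

For the lower bound we build an automaton in which an unobserved click erases all knowledge of the state. The states are $1,\dots,n$, all rates are $1$, and every state stops with probability $1/2$. The letters are $b^\pm$, and $a_i^\pm$ for $1\le i\le n-2$. Each has probability $\beta=1/(4n-4)$, except that $b^\pm$ have probabilities $(1\pm\frac12)\beta$ in state $1$. The transitions are as follows:

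- $b^\pm$ lead to $n$;
- $a_i^+$ leads to $i$ from states $q\le i+1$, and to $n$ from the others;
- $a_i^-$ leads to $n$ from states $q\le i+1$, and to $i$ from the others.

Let $A$ start at $n-1$ and $B$ at $n$. Both have bounce probability $\beta/2$. The string $a^+_{n-2}\cdots a_1^+b^+$ is $3/2$ times as likely under $A$ as under $B$, so they are inequivalent.

Let $M_a$ be the weighted transition matrix of letter $a$, and let $M=\sum_aM_a$. With unit rates,

$$K_a(s)=e^{s(M-I)}M_a,\qquad w_a=e_{q_0}(I-M)^{-1}M_a .$$

Let $\mathcal V_j$ consist of the column vectors that are constant on the states $j+1,\dots,n$. All rows of $M$ are equal, so $M$ preserves each $\mathcal V_j$.

We also have $M_a\mathcal V_j\subseteq\mathcal V_{j+1}$ for every letter. Indeed, let $f\in\mathcal V_j$. Then $M_{b^\pm}f\in\mathcal V_1$. The vector $M_{a_i^\pm}f$ is constant if $i>j$, and lies in $\mathcal V_{i+1}\subseteq\mathcal V_{j+1}$ if $i\le j$.

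By (3), each value of $m_j$ is thus the $q_0$-entry of a vector in $\mathcal V_j$ that does not depend on $q_0$. For $j\le n-2$, its entries at $n-1$ and $n$ agree. So the order is at least $n-1$. ∎

*Proof of Corollary 1.* Once $(Q,\tau,q_0)$ and the support of $\gamma$ are fixed, regularity is an open condition on the parameters. So the regular automata form an increasing union of compact classes $\mathcal C_i$. Theorem 2 with $k=3$ gives a learner and a constant $T_i$ for each, and we may assume that $T_i$ increases to infinity. Run the learner with the largest $i$ such that $T_i\rho\le T$. If $A\in\mathcal C_i$, this succeeds whenever $T\ge T_i\rho$.

For optimality, use the pairs in (b) with $(\lambda_1,\lambda_2)$ near $(1,3)$. Their distances $\mathsf{TV}(A,B)$ are bounded below. A learner needing only $o(\rho)$ time for almost all rates would succeed on both members of some such pair, contradicting the converse in Theorem 2. ∎

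### A.6 Proof of Theorem 4

We modify the parity automata of Kearns et al. [13] to make their states distinguishable. Let $r=n/2-1\ge4$. The letters are $+1$, $-1$ and $y$. The states are $q_0$, a state $f$ that always stops, and the pairs $(l,x)$ with $1\le l\le r$ and $x=\pm1$. Put $p_1=1/2$, and $p_l=1-1/r$ for $l\ge2$.

- State $q_0$ emits each letter with probability $1/3$. A sign $z$ leads to $(1,z)$, and $y$ leads to $f$.
- For $l<r$, state $(l,x)$ emits each sign $z$ with probability $p_l/2$ and moves to $(l+1,xz)$.
- With probability $p_r$, state $(r,x)$ emits $x$ in $A$, or $-x$ in $B$, and moves to $f$.
- At each $(l,x)$, the remaining mass $1-p_l$ is split between stopping and emitting $y$, which leads to $f$.

Give the two states with $l=1$ the stopping probabilities $1/2$ and $3/8$. Give the $2r-2$ states with $l\ge2$ distinct positive multiples of $1/(2r^2)$ not exceeding $1/r$. The empty suffix then shows that $\mu\ge1/(2r^2)\ge2/n^2$. The bounce probability is $1/8$.

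The two automata differ only on strings of $r+1$ signs. These have total probability $p=\frac13(1-1/r)^{r-1}\in[\frac19,\frac13]$. Under $A$ this mass is uniform on the strings with product $+1$, and under $B$ on those with product $-1$. So $\mathsf{TV}(A,B)=p$, and $1/162\le p^2/2$.

Given the string, the gaps are independent $\mathrm{Exp}(1)$ variables. Summing over any omitted sign cancels the difference between the automata, so $\Delta_j=0$ for $j\ne r+1$. On $r+1$ signs in time order, $|\Delta_{r+1}|=p\,2^{-r}e^{-(t_{r+1}-t_1)}$. Hence $\|\Delta_{r+1}\|_*^2/(r+1)!=2p^24^{-r}$, and (1) gives

$$4\,\mathsf{TV}(P_A,P_B)^2\le T\rho^{1-r}\,8^{r+1}\cdot2p^24^{-r}\le4T\,(2/\rho)^{r-1}.$$

Together with (10), this yields $T\ge\frac19(\rho/2)^{r-1}$. ∎

## References

1. Balle, B., Castro, J., Gavaldà, R.: Learning PDFA with asynchronous transitions. In: ICGI 2010. LNAI, vol. 6339, pp. 271–275 (2010)
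2. Bandeira, A.S., Niles-Weed, J., Rigollet, P.: Optimal rates of estimation for multi-reference alignment. Math. Stat. Learn. 2, 25–75 (2019)
3. Batu, T., Guha, S., Kannan, S.: Inferring mixtures of Markov chains. In: COLT (2004)
4. Brown, M.: An M/G/∞ estimation problem. Ann. Math. Statist. 41, 651–654 (1970)
5. Clark, A., Thollard, F.: PAC-learnability of probabilistic deterministic finite state automata. J. Mach. Learn. Res. 5, 473–497 (2004)
6. Duval, C.: When is it no longer possible to estimate a compound Poisson process? Electron. J. Stat. 8, 274–301 (2014)
7. Ferreira, D.R., Gillblad, D.: Discovering process models from unlabelled event logs. In: Business Process Management (2009)
8. Goldenshluger, A.: Nonparametric estimation of service time distribution in the M/G/∞ queue and related estimation problems. arXiv:1508.00076 (2015)
9. Gupta, H., Mandjes, M., Ravner, L., Wang, J.: Uncovering the topology of an infinite-server queueing network from population data. arXiv:2506.07057 (2025)
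10. Hsu, D., Kakade, S.M., Zhang, T.: A spectral algorithm for learning hidden Markov models. J. Comput. Syst. Sci. 78, 1460–1480 (2012)
11. Kalman, R.E.: Mathematical description of linear dynamical systems. SIAM J. Control 1, 152–192 (1963)
12. Katsevich, A., Bandeira, A.S.: Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202 (2020)
13. Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.E., Sellie, L.: On the learnability of discrete distributions. In: STOC (1994)
14. Kresin, C., Tang, Y., Baeumer, B., Wang, T.: Orientation in Poisson cluster processes via imaginary bispectra. arXiv:2605.13004 (2026)
15. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)
16. Paz, A.: Introduction to Probabilistic Automata. Academic Press (1971)
17. Ron, D., Singer, Y., Tishby, N.: On the learnability and usage of acyclic probabilistic finite automata. J. Comput. Syst. Sci. 56(2), 133–152 (1998)
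18. Seroussi, G., Szpankowski, W., Weinberger, M.J.: Deinterleaving finite memory processes via penalized maximum likelihood. IEEE Trans. Inf. Theory 58 (2012)
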